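# AdaBoost Almost Always Cycles When Its Steps Are Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rudin, Schapire and Daubechies asked in 2012 whether the example weights of exhaustive AdaBoost always converge to a finite cycle. Wang recently answered no, using an instance with an exact tie in the limit. We prove that, for small steps, failure to cycle is confined to a null set of instances, whatever the number of examples and hypotheses. If the product of the learning rate and the margin is below an inverse polynomial in a condition number, then for almost every real-valued instance all trajectories converge to one of finitely many tie-free cycles. This includes AdaBoost without shrinkage near the weak-learning threshold. After a small random perturbation of an arbitrary instance, an inverse-polynomial learning rate gives cycling with high probability. A version with binary hypotheses holds for every weakly learnable sign matrix, under a slight randomization of the selection rule.

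## 1 Introduction

AdaBoost [10] repeatedly chooses the weak hypothesis of largest edge and reweights the training examples. In small experiments the weights settle into a cycle, from which the limiting classifier and its margins can be read off [19]. Rudin, Schapire and Daubechies [20] asked whether this always happens. Wang [25] showed that it does not. His instance is a product of two subproblems with exactly the same limiting edge, and AdaBoost alternates between them with an irrational frequency.

That construction leaves open why cycles are observed at all, and whether cycling holds once exact coincidences are excluded. The version of the problem reproduced in [25] asks about cycling under genericity conditions. To our knowledge, the available positive results treat special matrices or approximations of the algorithm, or they assume properties of the trajectory.

**The mathematical result.** We prove generic cycling in every dimension when the steps are small. Write $\nu\in(0,1]$ for the learning rate and $\gamma$ for the weak-learning margin. The only hypothesis is that $\nu\gamma$ is small compared with the conditioning of the matrix game. It can be checked from the matrix, without running the algorithm.

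The paper makes three contributions:

1. For almost every real matrix satisfying this hypothesis, AdaBoost cycles from every start and under every tie rule (Theorem 1). "Almost every" cannot be replaced by "every" (Proposition 4).
2. After noise of size $\sigma$ is added to any $m\times N$ instance, the probability of a positive margin without cycling is at most $(mN/\sigma)^C\nu^c$ (Corollary 2).
3. On every sign matrix with $0<\gamma<1$, including Wang's, slight random preferences among the hypotheses make the probability of cycling tend to one as $\nu\to0$ (Theorem 3).

## 2 Related work

Rudin, Daubechies and Schapire [19] introduced the dynamical view of AdaBoost and proved cycling for particular matrices. Belanich and Ortiz [3] proved cycling for arbitrarily accurate approximations of the algorithm. For the algorithm itself they gave sufficient conditions, which involve nonexpansion or the eventual absence of ties. In our regime, contraction and the absence of ties are conclusions. We use the real-valued update of Schapire and Singer [21]. Shrinkage is due to Friedman [11], and Telgarsky [24] analyzed its effect on margins. The relative-entropy potential below is standard [16].

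### 2.1 Generic periodicity of piecewise contractions

Almost-sure periodicity is known for planar piecewise linear contractions [5], for piecewise contractions of the interval [17], and for diffusive influence systems [7]. Topological genericity in higher dimension is studied in [6, 15]. The closest work is that of Gaivão and Pires [12], who treat multidimensional families under an entropy hypothesis and a transversality hypothesis.

We follow the broad plan of that literature, which is to keep the attractor away from the discontinuities. For AdaBoost, contraction must first be proved, and we obtain it only along sequences of choices that the algorithm can make. Moreover, perturbing the matrix moves the maps and the discontinuities together, so it is not evident that a perturbation can break a tie.

### 2.2 Borrowed tools

Comparing an ergodic process with countably many Markov processes is an idea from universal coding [2]. Deriving uniform transversality from analyticity and compactness follows Hochman [14]. Our estimate for products of relaxed projections is of a classical kind. Polynomial smoothed bounds on the conditioning of linear programs and games are known for Gaussian noise [23, 1]; we prove the version we need.

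## 3 The AdaBoost cycling problem and main results

Let $M\in[-1,1]^{m\times N}$ with $m,N\ge2$, where $M_{ij}=y_ih_j(x_i)$. The *edge* of column $j$ under a distribution $D$ on the rows is $\mu_j(D)=(D^\top M)_j$. The *margin* is $\gamma=\gamma(M)=\min_D\max_j\mu_j(D)$. Suppose that $0<\gamma<1$. From a strictly positive $D_0$, exhaustive AdaBoost with learning rate $\nu\in(0,1]$ iterates

$$
j_t\in\operatorname*{argmax}_j\mu_j(D_t),\qquad
\alpha_t=\nu\operatorname{artanh}\mu_{j_t}(D_t),\qquad
D_{t+1}(i)\propto D_t(i)e^{-\alpha_tM_{ij_t}}. \tag{1}
$$

For a sign matrix and $\nu=1$, this is the iteration of [20, 25].

A trajectory *converges to a finite cycle* if, for some $h\ge1$, each subsequence $(D_{kh+i})_k$ converges. We say that AdaBoost *always cycles on $M$* if there is a finite family of cycles with these properties:

- Every trajectory, from any positive start and under any tie rule, converges to one of them and has an eventually periodic sequence $(j_t)$.
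- At every point of these cycles, exactly one column has the largest edge.

The *condition number* $K(M)$ is the least $K\ge\max(m,N)$ for which the game has optimal row and column strategies $p$ and $\lambda$, with supports $I$ and $J$ of equal size, such that:

- **(K1)** The numbers $1-\gamma$, $p_i$ $(i\in I)$, $\lambda_j$ $(j\in J)$, $(M\lambda)_i-\gamma$ $(i\notin I)$ and $\gamma-\mu_j(p)$ $(j\notin J)$ are all at least $1/K$.
- **(K2)** Every $x\in\mathbb R^I$ with $\sum_ix_i=0$ satisfies $|x|_1\le K\max_{j\in J}|x^\top M_{I,j}|$.

If there is no such $K$, set $K(M)=\infty$. Nondegeneracy of typical games is classical [4], and Section A.7 shows that $K(M)<\infty$ almost everywhere.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For all $m,N\ge2$ and every $\nu\in(0,1]$, AdaBoost always cycles on Lebesgue-almost every $M\in[-1,1]^{m\times N}$ satisfying*

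$$0<\nu\,\gamma(M)\le K(M)^{-C_0}. \tag{2}$$

The case $\nu=1$ is not vacuous. If $\gamma(M^\circ)=0$ and $K(M^\circ)<\infty$, then every nearby matrix of positive margin satisfies (2) without shrinkage.

**Corollary 2.** *There are absolute constants $C,c>0$ such that the following holds. Let the entries of $M$ be independent, each uniform on an arbitrary interval of length $\sigma$ in $[-1,1]$. For every $\nu\in(0,1]$, with probability at least $1-(mN/\sigma)^C\nu^c$, either $\gamma(M)\le0$ or AdaBoost always cycles on $M$.*

To keep the hypotheses binary, we can randomize the selection instead. *AdaBoost with preferences* $s=(s_1,\dots,s_N)$ selects the first column maximizing $s_j\mu_j(D_t)$ and otherwise follows (1).

**Theorem 3.** *Let $M\in[-1,1]^{m\times N}$ be any matrix with $0<\gamma<1$, for instance a sign matrix, and let $D_0$ be any positive start. Draw $s$ once from any distribution with a density on $(\gamma,1)^N$. As $\nu\to0$, the probability that AdaBoost with preferences $s$ converges to a finite cycle, with $(j_t)$ eventually periodic, tends to one.*

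The law of $s$ may be concentrated as close to $(1,\dots,1)$ as desired. No nondegeneracy of $M$ is assumed.

**Proposition 4.** *For every sufficiently small $\nu$ there is a $2\times2$ matrix with $\gamma=1/4$ and $K\le4$ on which AdaBoost, with the uniform start and smallest-index tie rule, does not converge to a finite cycle.*

Section 4 outlines the argument. Appendix A contains the complete proofs.

## 4 Proof architecture

Put $\eta=\nu\gamma$, the scale of a late step. The proof of Theorem 1 has four parts.

### 4.1 Localization

The relative entropy from $p$ decreases unless the largest edge is within $O(\eta)$ of $\gamma$. Consequently only columns in $J$ are used in the long run, and only rows in $I$ retain weight. The limiting orbits stay within $O(\eta)$ of $p$. To stay so close, they must use every column of $J$ in every window of a bounded length.

### 4.2 Contraction

In logarithmic coordinates near $p$, the derivative of an update is close to a relaxed orthogonal projection. A product that involves all columns of $J$ is a strict contraction. Hence the last $n$ choices determine the state up to an error exponentially small in $n$.

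### 4.3 Breaking ties

Fix a long word $w$ of choices and two columns $a,a'$. The difference of their edges after $w$ is an analytic function of $M$. We must show that it is not identically small.

To do so, we shrink column $a$ toward the constant column $\gamma\mathbf 1$ while continuing to replay $w$. Column $a$ is now used too rarely for its reduced effect, so its edge rises above the others. Analyticity then implies that a near tie after $w$ occurs only on a set of matrices of exponentially small measure.

### 4.4 From rare ties to cycles

A union bound over words would fail, because the contraction is weak and there may be exponentially many words. We instead weight the words by Markov laws. The Shannon–McMillan–Breiman theorem then shows that, almost surely, only finitely many words have two continuations. The limiting dynamics has finite memory and must be periodic.

## 5 Discussion

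### 5.1 Implications for boosting theory

In the regime of Theorem 1, the program behind the cycling question works almost surely. Time averages of continuous functions of the weights converge, the normalized classifier converges, and both are determined by a finite cycle.

The cycles may be long. By Lemma 6, the steps on a cycle agree up to a factor $1+O(\nu)$ for fixed $M$, and the coefficients accumulated over a period are proportional to $\lambda$. The selection frequencies are therefore $\lambda+O(\nu)$. If $\lambda$ has an irrational coordinate, the periods tend to infinity as $\nu\to0$.

### 5.2 Scope

We prove nothing about large steps, and we give no upper bound on the period or the transient. The constant $C_0$ is not optimized, so (2) should not be read as covering the learning rates used in practice. Sign matrices form a null set, which is why Theorem 3 randomizes the selection. We do not know whether a random small learning rate alone suffices for sign matrices with $K(M)<\infty$.

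## References

1. I. Anagnostides, T. Sandholm. Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. NeurIPS, 2024.
2. A. Barron. *Logically Smooth Density Estimation*. PhD thesis, Stanford, 1985.
3. J. Belanich, L. Ortiz. On the convergence properties of Optimal AdaBoost. arXiv:1212.1108.
4. H. Bohnenblust, S. Karlin, L. Shapley. Solutions of discrete, two-person games. *Contributions to the Theory of Games I*, 1950.
5. H. Bruin, J. Deane. Piecewise contractions are asymptotically periodic. *Proc. AMS* 137, 2009.
6. E. Catsigeras, R. Budelli. Topological dynamics of generic piecewise continuous contractive maps in n dimensions. arXiv:1003.2674.
7. B. Chazelle. Diffusive influence systems. *SIAM J. Comput.* 44, 2015.
8. T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed., 2006.
9. A. Carbery, M. Christ, J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. AMS* 12, 1999.
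10. Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS* 55, 1997.
11. J. Friedman. Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29, 2001.
12. J. P. Gaivão, B. Pires. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444.
13. A. Goldman, A. Tucker. Theory of linear programming. *Linear Inequalities and Related Systems*, 1956.
14. M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. Math.* 180, 2014.
15. S. Jain, C. Liverani. Piecewise contractions. arXiv:2404.02371.
16. J. Kivinen, M. Warmuth. Boosting as entropy projection. COLT, 1999.
17. A. Nogueira, B. Pires, R. Rosales. Piecewise contractions defined by iterated function systems. arXiv:1408.1663.
18. F. Rhodes, C. Thompson. Topologies and rotation numbers for families of monotone functions on the circle. *J. London Math. Soc.* 43, 1991.
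19. C. Rudin, I. Daubechies, R. Schapire. The dynamics of AdaBoost: cyclic behavior and convergence of margins. *JMLR* 5, 2004.
20. C. Rudin, R. Schapire, I. Daubechies. Open problem: does AdaBoost always cycle? COLT, 2012.
21. R. Schapire, Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning* 37, 1999.
22. P. Walters. *An Introduction to Ergodic Theory*, 1982.
23. D. Spielman, S.-H. Teng. Smoothed analysis of termination of linear programming algorithms. *Math. Program.* 97, 2003.
24. M. Telgarsky. Margins, shrinkage, and boosting. ICML, 2013.
25. E. Y. Wang. Resolving AdaBoost cycling with LLMs: a computer-assisted counterexample. arXiv:2604.07055.

## A Full technical proof

We write $X\lesssim Y$ for $X\le K^CY$ with an absolute constant $C$, where $K\ge2$. In Sections A.2, A.3, A.5 and A.6 we assume that $\eta=\nu\gamma$ is at most $K^{-C}$ for a sufficiently large absolute $C$. This assumption is used finitely many times, and these uses determine $C_0$. We write $|\cdot|_1$, $|\cdot|_2$, $|\cdot|_\infty$ for the usual norms.

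### A.1 A descent inequality

**Lemma 5.** *Let column $j$ have edge $r\in(0,1)$ under $D$, and let $D'$ be the update with step $\alpha=\nu\operatorname{artanh}r$. For every distribution $p$ whose support lies in that of $D$,*

$$\mathrm{KL}(p\|D')-\mathrm{KL}(p\|D)\le\alpha\big[\mu_j(p)-(1-\nu/2)r\big].$$

*Proof.* The left side equals $\alpha\mu_j(p)+\log Z$, where $Z=\sum_iD_ie^{-\alpha M_{ij}}\le\cosh\alpha-r\sinh\alpha$ by convexity. Put $A=\operatorname{artanh}r$. Since $\tanh$ is concave on $[0,A]$,

$$\log(\cosh\alpha-r\sinh\alpha)=-\int_0^\alpha\tanh(A-u)\,du\le-\int_0^\alpha r(1-u/A)\,du=-\alpha r(1-\nu/2).\qquad\square$$

### A.2 The reduced system and its localization

A *reduced system with constant $K$* consists of a set $I$ of rows, a set $J$ of columns, and distributions $p$ on $I$ and $\lambda$ on $J$. With $e_j=\mu_j(p)$ and $b_j=(M_{ij}-e_j)_{i\in I}$ for $j\in J$, we require:

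- **(R1)** $|I|,|J|\le K$; $\;p_i,\lambda_j\ge1/K$; and $\gamma/K\le e_j\le\min(K\gamma,\,1-1/K)$.
- **(R2)** $\sum_j\lambda_jb_j=0$, and $|\sum_jy_jb_j|_2\ge\operatorname{dist}(y,\mathbb R\lambda)/K$ for all $y\in\mathbb R^J$.

Let $H$ be the span of the $b_j$. Give it the inner product $\langle x,x'\rangle=\sum_ip_ix_ix_i'$ and the associated norm $\|\cdot\|$. Then $p^\top x=0$ on $H$, $\|x\|\le|x|_\infty\lesssim\|x\|$, and $\|b_j\|^2\le1-e_j^2$.

By (R2), every $x\in H$ can be written as $\sum_jy_jb_j$ with $|y|_1\lesssim\|x\|$. Use this in $\|x\|^2=\sum_jy_j\langle b_j,x\rangle$, and eliminate any one vector $b_a$ by the relation $\sum_j\lambda_jb_j=0$. We get

$$\|x\|\lesssim\max_{j\ne a}|\langle b_j,x\rangle|\qquad(x\in H,\ a\in J). \tag{3}$$

(If $|J|=1$, then $H=\{0\}$ and all the estimates below are trivial.)

For $\xi\in H$, let $D(\xi)$ be the distribution on $I$ proportional to $p_ie^{\xi_i}$. These distributions form the *leaf*. Column $j$ has edge $e_j+g_j(\xi)$ there, where $g_j(\xi)=D(\xi)^\top b_j$, and its AdaBoost update is

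$$f_j(\xi)=\xi-\nu\operatorname{artanh}\big(e_j+g_j(\xi)\big)\,b_j.$$

An *orbit* is a sequence $(\xi_t,j_t)$ in which $j_t$ maximizes $g_j(\xi_t)/e_j$ over $J$ and $\xi_{t+1}=f_{j_t}(\xi_t)$. It is *complete* if it is indexed by $\mathbb Z$ and bounded.

**Lemma 6 (Localization).** *Every forward orbit is bounded. Every complete orbit satisfies $\|\xi_t\|\lesssim\eta$ for all $t$. There is $L\lesssim1$ such that any $L$ consecutive choices of a complete orbit include all of $J$.*

*Proof.* Let $\Phi(\xi)=\mathrm{KL}(p\|D(\xi))=\log\sum_ip_ie^{\xi_i}$. This function is convex, and its Hessian is the covariance under $D(\xi)$. So $\Phi(\xi)$ is within absolute constant factors of $\|\xi\|^2$ when $|\xi|_\infty\le1$. By convexity, $\Phi(\xi)\gtrsim\min(\|\xi\|^2,\|\xi\|)$ everywhere.

Let $j$ be selected at $\xi$, and put $g=g_j(\xi)$. Since $\sum_k\lambda_kg_k=0$, we have $g\ge0$ and $|g_k(\xi)|\lesssim g$ for all $k\in J$. Write $\xi=\sum_ky_kb_k$ with $|y|_1\lesssim\|\xi\|$. Then

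$$\Phi(\xi)\le d\Phi(\xi)[\xi]=\sum_ky_kg_k(\xi)\lesssim\|\xi\|\,g.$$

Hence $\min(\|\xi\|,1)\lesssim g$.

By Lemma 5, the next point $\xi'$ satisfies $\Phi(\xi')-\Phi(\xi)\le-\alpha(g-\nu e_j)/2$, and $\alpha\ge\nu e_j\ge\eta/K$. There are two cases.

- If $g>2\nu e_j$, then $\Phi$ falls by at least $\eta^2/(2K^2)$.
- If $g\le2\nu e_j$, then $\|\xi\|\lesssim\eta$ and $\alpha\lesssim\eta$, so $\Phi(\xi')\lesssim\eta^2$.

Forward orbits are therefore bounded. On a complete orbit the second case occurs arbitrarily far in the past. Thus $\Phi(\xi_t)\lesssim\eta^2$ and $\|\xi_t\|\lesssim\eta$ for all $t$.

Now let $y_j$ be the sum of the steps on column $j$ in a window of length $n$. Then $\|\sum_jy_jb_j\|\lesssim\eta$, so $|y-\Lambda\lambda|_2\lesssim\eta$ for some real $\Lambda$. If some $y_j$ is zero, then $|\Lambda|\lesssim\eta$ and so $|y|_1\lesssim\eta$. Since $|y|_1\ge n\eta/K$, this forces $n\lesssim1$. $\square$

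### A.3 Contraction

Fix $L\lesssim1$ for which Lemma 6 holds. Call a word over $J$ *full* if any $L$ consecutive letters include all of $J$.

We will later weaken one column, so we allow for that now. Fix $a\in J$ and $z\in[0,1]$. Put $z_a=z$, and $z_j=1$ for $j\ne a$. Define

$$\beta_j=\frac{\nu}{1-e_j^2},\qquad T^z_jx=x-\beta_jz_j^2\langle b_j,x\rangle b_j.$$

The derivative of $f_j$ at $0$ is $T^1_j$.

**Lemma 7 (Stability).** *There is $Q$ with $2\le Q\lesssim1$, independent of $z$, with the following property. Suppose that $\delta_{t+1}=T^z_{j_t}\delta_t+\varepsilon_t$ for $0\le t<n$ along a full word, in $H$ or in its complexification.*

1. *If $\|\varepsilon_t\|\le\nu F$ for all $t$, then $\|\delta_n\|\le2(1-\nu/Q)^n\|\delta_0\|+2QF$.*
2. *If $\|\varepsilon_t\|\le\nu\|\delta_t\|/(4Q)$ for all $t$, then $\|\delta_n\|\le2\rho^n\|\delta_0\|$, where $\rho=1-\nu/(2Q)$.*

*Proof.* Since $\beta_jz_j^2\|b_j\|^2\le1$, we have

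$$\|T^z_jx-x\|^2\le\beta_jz_j^2\langle b_j,x\rangle^2\le\|x\|^2-\|T^z_jx\|^2.$$

Let $x_{t+1}=T^z_{j_t}x_t$ for $L$ steps, and put $\Delta=\|x_0\|^2-\|x_L\|^2$. Then $\|x_t-x_0\|^2\le L\Delta$ for $t\le L$. Each $j\neq a$ is used at some time $t$, and then $\langle b_j,x_t\rangle^2\le\Delta/\nu$. Thus $\langle b_j,x_0\rangle^2\le2(L+1)\Delta/\nu$. By (3), $\Delta\gtrsim\nu\|x_0\|^2$.

Every $L$ consecutive factors therefore have a product of norm at most $1-\nu/Q_0$, with $2\le Q_0\lesssim1$. Set $Q=LQ_0$ and $\theta=1-\nu/Q$. Any $k$ consecutive factors have a product of norm at most $2\theta^k$. Hence

$$\|\delta_k\|\le U_k:=2\theta^k\|\delta_0\|+2\sum_{t<k}\theta^{k-1-t}\|\varepsilon_t\|.$$

This gives the first claim. Under the second hypothesis, $U_{k+1}=\theta U_k+2\|\varepsilon_k\|\le\rho U_k$, which gives the second. $\square$

On a ball $\|\xi\|\lesssim\eta$, Taylor's theorem gives $\|df_j(\xi)-T_j^1\|\lesssim\nu\eta$. So if two sequences stay in such a ball and follow the same full word of length $n$, then

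$$\|\xi_n-\xi'_n\|\le2\rho^n\|\xi_0-\xi_0'\|. \tag{4}$$

### A.4 Branching words

A *language* is a set of finite words that is closed under taking contiguous subwords. A word $w$ is *branching* if $wa$ and $wa'$ belong to the language for two different letters $a,a'$.

**Lemma 8.** *Let $(\mathcal L_\omega)$ be languages over a finite alphabet, indexed by the points of a finite measure space. Suppose there are $C$ and $q\in(0,1)$ such that, for every word $w$, the set of $\omega$ for which $w$ is branching has outer measure at most $Cq^{|w|}$. Then almost every $\mathcal L_\omega$ has finitely many branching words.*

*Proof.* Enclose each of these sets in a measurable set $E_w$ of measure at most $Cq^{|w|}$. Choose $\tau\in(1,1/q)$. For a law $P$ on infinite sequences, let $P[w]$ be the probability of the prefix $w$. Then

$$\int\sum_w\tau^{|w|}P[w]\,\mathbf 1_{E_w}\le C\sum_n(\tau q)^n<\infty.$$

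There are countably many finite-order Markov laws with positive rational parameters. So for almost every $\omega$, all such laws $P$ satisfy

$$\sum_{w\text{ branching in }\mathcal L_\omega}\tau^{|w|}P[w]<\infty. \tag{5}$$

Fix such an $\omega$, and suppose there are infinitely many branching words. A suffix of a branching word is branching. By König's lemma there is a left-infinite sequence $u$ all of whose finite suffixes are branching. Let $Y$ be the set of right-infinite sequences all of whose finite subwords occur in $u$. It is nonempty, compact and shift-invariant, so it carries an ergodic measure $\pi$ [22]. Let $h$ be the entropy rate of $\pi$.

Write $x|n$ for the first $n$ letters of $x$. The Shannon–McMillan–Breiman theorem [8] says that $-\frac1n\log\pi[x|n]\to h$ for $\pi$-almost every $x$. The conditional entropy of a letter given the previous $k$ letters tends to $h$. Take $k$ large, and approximate these conditional probabilities by positive rationals. By the ergodic theorem, the resulting Markov law $P$ satisfies

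$$\lim_n-\tfrac1n\log P[x|n]<h+\log\tau\qquad\pi\text{-almost surely}.$$

Thus, almost surely, $\pi[x|n]\le\tau^nP[x|n]$ for all large $n$. By (5), the sum of $\pi[w]$ over the branching words with $\pi[w]\le\tau^{|w|}P[w]$ is finite. The Borel–Cantelli lemma now gives $x\in Y$ and $n_0$ such that $x|n$ is not branching for any $n\ge n_0$.

The word $x|n_0$ occurs in $u$. Let $w$ be the suffix of $u$ that starts at this occurrence. Each $x|n$ with $n\ge n_0$ has only one continuation in $\mathcal L_\omega$, so by induction $w$ is a prefix of $x$. But $w$ is branching and $|w|\ge n_0$, a contradiction. $\square$

### A.5 From the reduced system to the full trajectory

The *language of a reduced system* consists of the finite words $j_t\cdots j_{t+n-1}$ that occur on its complete orbits. Put $B_{ij}=M_{ij}-e_j$ for all rows $i$ and all $j\in J$. We say that a trajectory *enters* the reduced system if $(B\lambda)_i>0$ for all $i\notin I$, and there is a time $T$ such that:

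- the conditional distribution $D_T(\cdot\mid I)$ lies on the leaf;
- for $t\ge T$, the column $j_t$ lies in $J$ and maximizes $\mu_j(D_t)/e_j$ over $J$;
- the weights $D_t(i)$, $i\in I$, are bounded away from zero.

**Lemma 9.** *Suppose the language has finitely many branching words. Then there are finitely many complete orbits, all of them periodic, and the maximizer over $J$ is unique at each of their points. Every trajectory that enters the system converges to one of these orbits and has eventually periodic choices.*

*Proof.* For some $n_0$, the last $n_0$ choices on a complete orbit determine the next. A two-sided orbit of a map on a finite set is periodic. So there are finitely many sequences of choices, and all are periodic. By (4), the choices determine the orbit.

At a tie, either maximizing column could be continued to a complete orbit, because forward orbits are bounded. Every suffix of the past would then be branching. So there are no ties.

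Consider a trajectory that enters the system. Since $\sum_j\lambda_j(\mu_j(D_t)-e_j)=D_t^\top B\lambda\ge0$, each edge selected after time $T$ is at least $e_{j_t}$. Let $y_t\in\mathbb R^J$ be the coefficients accumulated since $T$. Then $|y_t|_1\to\infty$ and $D_t\propto D_Te^{-By_t}$.

The vector $(By_t)_I$ has $p$-mean zero and bounded coordinate differences, so it is bounded. By (R2), $y_t=\Lambda_t\lambda+O(1)$ with $\Lambda_t\to\infty$. The weights outside $I$ therefore tend to zero, while $D_t(\cdot\mid I)$ stays in a compact part of the leaf. A diagonal argument shows that every accumulation point of $(D_t)$ lies on a complete orbit.

Thus $D_t$ approaches a finite set. Near each point of this set the choice is forced, and by continuity the next state is near the successor of that point. The trajectory eventually follows one periodic orbit. $\square$

**Lemma 10 (Entry).** *Suppose $M$ satisfies (2). Then $(I,J,p,\lambda)$ from the definition of $K=K(M)$ is a reduced system with $e_j=\gamma$. Its leaf contains every distribution with support $I$, and every trajectory of (1) enters it.*

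*Proof.* Condition (R1) is immediate. The square matrix $B_{IJ}$ annihilates $\lambda$. By (K2), $|B_{IJ}^\top x|_2\ge|x|_2/K$ on a subspace of codimension one. So all but one of its singular values are at least $1/K$. This gives (R2), and it shows that $H=\{\xi:p^\top\xi=0\}$, which is the claim about the leaf.

Let $G(D)=\max_j\mu_j(D)-\gamma$. We claim that

$$|D-p|_1\lesssim G(D). \tag{6}$$

Indeed, $G\ge\sum_j\lambda_j(\mu_j(D)-\gamma)=D^\top B\lambda\ge D(I^c)/K\ge0$. Hence $D(I^c)\le KG$, and $|\mu_j(D)-\gamma|\le KG$ for $j\in J$. Applying (K2) to $x=D|_I-D(I)p$ proves (6).

By Lemma 5, the increment of $\mathrm{KL}(p\|D_t)$ is at most $-\alpha_t(G(D_t)-\eta)/2$. If $G(D_t)>2\eta$, the divergence falls by at least $\eta^2/2$. Otherwise $\alpha_t\lesssim\eta$, and (6) gives $\mathrm{KL}(p\|D_{t+1})\lesssim\eta$. Hence $\mathrm{KL}(p\|D_t)\lesssim\eta$ for all large $t$.

By Pinsker's inequality, $|D_t-p|_1\le1/(2K)$ for all large $t$. The weights on $I$ are then at least $1/(2K)$. Columns outside $J$ have edge at most $\gamma-1/(2K)$, so they are not selected. $\square$

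### A.6 Near ties are rare: proof of Theorem 1

**Lemma 11.** *Let $\Omega\subset\mathbb C^d$ be open and connected. Let $\mathcal F$ be a uniformly bounded family of holomorphic functions on $\Omega$ that are real at real points. Suppose $\inf_{F\in\mathcal F}|F(x_0)|>0$ for some $x_0\in\Omega$. Then for each compact $U\subset\Omega\cap\mathbb R^d$ there are $C,c>0$ such that*

$$\operatorname{Leb}\{x\in U:|F(x)|\le\varepsilon\}\le C\varepsilon^c\qquad(F\in\mathcal F,\ \varepsilon>0).$$

*Proof.* By Montel's theorem the closure $\overline{\mathcal F}$ is compact, and it does not contain the zero function. For each $(F,x)\in\overline{\mathcal F}\times U$ there are a real direction $u$ and an order $k\ge0$ with $\partial_u^kF(x)\ne0$. This derivative stays bounded away from zero for nearby functions on a ball around $x$.

If $k=0$, small sublevel sets miss the ball. If $k\ge1$, we use the standard estimate [9] that $|h^{(k)}|\ge A$ on an interval implies $\operatorname{Leb}\{|h|\le\varepsilon\}\le C_k(\varepsilon/A)^{1/k}$ there. Apply it on the lines parallel to $u$ and use Fubini's theorem. A finite subcover of $\overline{\mathcal F}\times U$ completes the proof. $\square$

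**Proposition 12.** *Every $M^\circ\in(-1,1)^{m\times N}$ satisfying (2) has a neighborhood in which, for almost every $M$, the reduced system of $M$ has finitely many branching words.*

*Proof.* The symbols $K,\gamma,\eta,p,\lambda,H,b_j,g_j$ and $D(\xi)$ refer to $M^\circ$. We may assume $|J|\ge2$. For a real or complex matrix $M$, define

$$f^M_j(\xi)=\xi-\nu\operatorname{artanh}\big(D(\xi)^\top M_{I,j}\big)\,\big(M_{I,j}-(p^\top M_{I,j})\mathbf 1\big).$$

For real $M$, this is its AdaBoost update on distributions supported on $I$, written in the coordinates of $M^\circ$.

*Step 1: the neighborhood.* The equations $p^\top M_{IJ}=\gamma\mathbf 1^\top$ and $\sum_ip_i=1$ form a square linear system in $(p,\gamma)$. At $M^\circ$ it is nonsingular: pairing a homogeneous solution with $\lambda$ shows that its last component vanishes, and (K2) then applies. Up to signs, the system for $(\lambda,\gamma)$ is its transpose.

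The optimal strategies thus vary continuously near $M^\circ$, with the same supports, and $K(M)\le2K$ there. Choose a small closed real ball $U$ around $M^\circ$, of radius less than $\eta^2$. By Lemma 6, the complete orbits of every $M\in U$ satisfy $\|\xi_t\|\lesssim\eta$ in our fixed coordinates, and their words are full for one common $L\lesssim1$. Let $\mathcal W$ be the union of their languages.

*Step 2: weakening a column.* Fix distinct $a,a'\in J$. For $z\in[0,1]$, obtain $M^z$ from $M^\circ$ by replacing column $a$ with $zM^\circ_a+(1-z)\gamma\mathbf 1$. Then

$$f_j^{M^z}(\xi)=\xi-\nu z_j\operatorname{artanh}\big(\gamma+z_jg_j(\xi)\big)\,b_j.$$

Put $\beta=\nu/(1-\gamma^2)$ and $\hat\gamma=(1-\gamma^2)\operatorname{artanh}\gamma$, so that $\gamma/K\le\hat\gamma\le\gamma$. The affine part of this map at $0$ is

$$\ell^z_j(\xi)=\xi-\beta z_j\big(\hat\gamma+z_j\langle b_j,\xi\rangle\big)b_j,$$

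and its linear part is $T_j^z$. For complex $M$ within $\eta^2$ of $M^z$ and complex $\xi$ with $\|\xi\|\lesssim\eta$, the map $f_j^M(\xi)$ is holomorphic in $(M,\xi)$. Taylor's theorem gives

$$\|f^M_j(\xi)-\ell_j^z(\xi)\|\lesssim\nu\eta^2,\qquad\|df_j^M(\xi)-T_j^z\|\lesssim\nu\eta. \tag{7}$$

*Step 3: replaying a word in the affine system.* Let $w=j_0\cdots j_{n-1}\in\mathcal W$. Define $x^z_0=0$ and $x^z_{t+1}=\ell^z_{j_t}(x^z_t)$. Some $M\in U$ has a complete orbit that follows $w$. Comparing with it by (7) and Lemma 7(1) gives $\|x_t^1\|\lesssim\eta$ for $t\le n$.

To handle general $z$, put

$$\Lambda=\frac{1-\lambda_a}{\lambda_a},\qquad\kappa=\frac{z(1+z\Lambda)}{1+z^2\Lambda},\qquad\text{so that}\qquad1-\kappa=\frac{1-z}{1+z^2\Lambda}.$$

The $b_j$ with $j\ne a$ form a basis of $H$. Let $\bar x^z\in H$ solve $\langle b_j,\bar x^z\rangle=-(1-\kappa)\hat\gamma$ for all $j\neq a$. The relation $\sum_j\lambda_jb_j=0$ and (3) give

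$$\langle b_a,\bar x^z\rangle=\Lambda(1-\kappa)\hat\gamma,\qquad\|\bar x^z\|\lesssim(1-z)\gamma.$$

The value of $\kappa$ is chosen so that $z_j(\hat\gamma+z_j\langle b_j,\bar x^z\rangle)=\kappa\hat\gamma$ for every $j\in J$, including $a$. It follows that $\delta_t=x_t^z-\bar x^z-\kappa x^1_t$ obeys

$$\delta_{t+1}=T^z_{j_t}\delta_t+\kappa\,(T^z_{j_t}-T^1_{j_t})\,x_t^1.$$

Since $\kappa\lesssim z$, the last term has norm $\lesssim\nu z\eta$. Lemma 7(1) gives $Q_1$, independent of $z$ and $w$, with $1\le Q_1\lesssim1$ and

$$\|x_t^z-\bar x^z\|\le2(1-\nu/Q)^t\|\bar x^z\|+Q_1z\eta. \tag{8}$$

At $\bar x^z$, the linearized gap between the edges of $a$ and $a'$ is

$$z\langle b_a,\bar x^z\rangle-\langle b_{a'},\bar x^z\rangle=(1+z\Lambda)(1-\kappa)\hat\gamma\ge(1-z)\gamma/K.$$

Take $z_*=1/(1+4KQ_1\nu)$. Then $\nu/2\le1-z_*\lesssim\nu$ and $2Q_1z_*\eta=(1-z_*)\gamma/(2K)$. So (8) has two consequences:

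$$\|x^z_t\|\lesssim\eta\qquad(z_*\le z\le1,\ t\le n), \tag{9}$$

$$z_*\langle b_a,x_n^{z_*}\rangle-\langle b_{a'},x_n^{z_*}\rangle\ge\frac{\eta}{4K}-o(1). \tag{10}$$

The $o(1)$ term tends to zero as $n\to\infty$, uniformly over $\mathcal W$.

*Step 4: the exact gap.* Let $\Omega$ be the open complex $\eta^2$-neighborhood of the segment $\{M^z:z_*\le z\le1\}$. It is connected and contains $U$. For $M\in\Omega$, define $\zeta_0^M=0$ and $\zeta^M_{t+1}=f^M_{j_t}(\zeta^M_t)$.

If $M$ is within $\eta^2$ of a point $M^z$ of the segment, then $\|\zeta_t^M-x_t^z\|\lesssim\eta^2$ for all $t\le n$. To see this, suppose the difference is at most $\eta$ before time $t$. Then (9) allows us to use (7) up to that time. Lemma 7(1) bounds the difference at time $t$ by $K^C\eta^2\le\eta$, which closes the induction.

The functions

$$F_w(M)=D(\zeta_n^M)^\top(M_{I,a}-M_{I,a'}),\qquad w\in\mathcal W,$$

are therefore holomorphic and uniformly bounded on $\Omega$. At $M^{z_*}$, the value of $F_w$ differs from the left side of (10) by at most $K^C\eta^2$. So $F_w(M^{z_*})\ge\eta/(8K)$ for all sufficiently long $w$, and Lemma 11 applies to these functions.

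*Step 5: branching forces a small gap.* From here on, constants may depend on $M^\circ$ and $\nu$. Suppose $wa$ and $wa'$ both belong to the language of some $M\in U$. Then two complete orbits follow $w$ and end with opposite weak inequalities between the edges of $a$ and $a'$. By (7) and Lemma 7(2), both endpoints lie within $O(\rho^n)$ of $\zeta_n^M$. Hence $|F_w(M)|=O(\rho^n)$.

By Lemma 11, the set of such $M$ has measure $O(\rho^{cn})$, uniformly in $w$. Summing over the pairs $(a,a')$ verifies the hypothesis of Lemma 8, which proves the proposition. $\square$

*Proof of Theorem 1.* The boundary of the cube is null. Cover the remaining matrices satisfying (2) by countably many neighborhoods from Proposition 12. For almost every such matrix, Lemmas 9 and 10 give finitely many cycles that attract all trajectories, with eventually periodic choices. There are no ties within $J$ on these cycles. The columns outside $J$ have edge at most $\gamma-1/(2K)$ there, by the proof of Lemma 10. $\square$

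### A.7 Random perturbations: proof of Corollary 2

We first show that nearly optimal strategies are close together. Let $R$ be the matrix with ones in row $i$ and zeros elsewhere. The function

$$h\mapsto\gamma(M+hR)=\min_D\big[\max_j\mu_j(D)+hD_i\big]$$

is concave, with slope in $[0,1]$. For $h>0$, put $F(M)=\gamma(M+hR)-\gamma(M)\in[0,h]$ and $S=F(M-hR)-F(M)\ge0$. The laws of $M$ and $M-hR$ differ by at most $Nh/\sigma$ in total variation, so $\mathbb ES\le Nh^2/\sigma$.

If two $\varepsilon$-optimal row strategies differ by at least $d$ in coordinate $i$, using them in the games $M\pm hR$ gives $S\ge hd-2\varepsilon$. Take $h=4\varepsilon/d$. Markov's inequality and a union bound give

$$\Pr[\text{two $\varepsilon$-optimal strategies differ by at least $d$ in some coordinate}]\le\frac{8mN\varepsilon}{\sigma d^2}. \tag{11}$$

The same bound holds for the column player and for submatrices. Letting $\varepsilon\to0$ shows that the optimal strategies of all these games are almost surely unique.

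Fix $\delta\in(0,1]$. Call an event *rare* if its probability is at most $(mN/\sigma)^C\delta$. We discard $O(m+N)$ rare events.

*Weights and slacks.* Let $p^j$ and $\gamma^j$ be the optimal row strategy and the value after column $j$ is deleted. They are independent of that column, and some coordinate of $p^j$ is at least $1/m$. So, outside a rare event,

$$|\mu_j(p^j)-\gamma^j|>(m+2)\delta. \tag{12}$$

If $j\notin J$, then $p^j=p$ and $\gamma^j=\gamma$, so $\gamma-\mu_j(p)>\delta$.

Suppose instead that $j\in J$ and $\lambda_j\le\delta^3$. Then $\gamma^j\le\gamma\le(p^j)^\top M\lambda\le\gamma^j+2\delta^3$, so $p$ is $2\delta^3$-optimal in the smaller game. By (11), $|p-p^j|_1\le m\delta$ outside a rare event. Since $\mu_j(p)=\gamma$, this contradicts (12).

The same argument applies to the rows. The event $\gamma>1-\delta^3$ is also rare, since it requires some entry to exceed $1-\delta^3$. Thus all the numbers in (K1) are at least $\theta=\delta^3$.

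*Condition (K2).* Suppose $x\in\mathbb R^I$ has sum zero, $|x|_1=1$, and $|x^\top M_{I,j}|\le\theta^3$ for all $j\in J$. Then $p+\theta x$ is a $\theta^3$-optimal strategy that differs from $p$ by at least $\theta/m$ in some coordinate. This is rare by (11). So (K2) holds with constant $\theta^{-3}$.

On the sum-zero subspace, the $|J|$ functionals in (K2) satisfy the linear relation given by $\lambda$. Hence $|I|\le|J|$. The same argument for the other player gives $|J|\le|I|$.

We conclude that $K(M)\le\max(m,N,\delta^{-9})$ outside a rare event. Take $\delta=\nu^{1/(9C_0)}$. If $\max(m,N)>\delta^{-9}$, the asserted probability bound is trivial. Otherwise, outside that event, (2) holds whenever $\gamma>0$, and Theorem 1 applies. $\square$

### A.8 Arbitrary matrices: proof of Theorem 3

The optimal row strategy may now fail to be unique, so Lemma 10 needs a replacement.

*Step 1: the weighted game.* Minimize $\sum_j\lambda_j/s_j$ subject to $\lambda\ge0$ and $M\lambda\ge\mathbf 1$. For almost every $s$ the objective takes distinct values at the vertices, so the minimizer $\lambda$ is unique. Fix such an $s$. Let $1/v$ be the minimum, and put

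$$J=\operatorname{supp}\lambda,\qquad I=\{i:(M\lambda)_i=1\},\qquad e_j=v/s_j.$$

By duality $v=\min_D\max_js_j\mu_j(D)$. So $\gamma^2\le v\le\gamma$ and $0<e_j<1$.

A solvable linear program has a strictly complementary pair of solutions [13]. This gives a distribution $D^*$ with support $I$ whose slack $d_j=e_j-\mu_j(D^*)$ is zero on $J$ and positive off $J$. Let $d$ be the least positive slack, or $1$ if there is none.

Define $B$, $b_j$ and $H$ from these $e_j$ as before. Since $\sum_je_j\lambda_j=1$, we have $B\lambda=M\lambda-\mathbf 1$, which vanishes on $I$ and is positive elsewhere.

The kernel of $B_{IJ}$ is $\mathbb R\lambda$. Otherwise it would contain $y\neq0$ with $\sum_je_jy_j=0$, and $\lambda+\varepsilon y$ would be a second minimizer for small $\varepsilon$. From now on, normalize $\lambda$ to have sum one.

*Step 2: entry.* In this step, constants may depend on $M,s,D_0$ but not on $\nu$. Let $\Phi(D)=\mathrm{KL}(D^*\|D)$.

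For $D$ positive on $I$, let $\Pi D$ minimize $\Phi$ among the distributions on $I$ proportional to $D_ie^{h_i}$, $h\in H$. Since $(D^*)^\top h=0$, this amounts to minimizing $\log\sum_{i\in I}D_ie^{h_i}$. That function is coercive on $H$ and has positive definite Hessian there. So $\Pi$ is well defined and smooth, and the minimizer is characterized by $\mu_j(\Pi D)=e_j$ for $j\in J$.

Put $\Psi(D)=\Phi(\Pi D)$ and $W=\Phi-\Psi$. Then $W\ge0$, with equality exactly when $D=\Pi D$.

We work on the compact set $\mathcal C=\{D:\Phi(D)\le\Phi(D_0)+1\}$, where the weights on $I$ are bounded below. No column is identically $1$ on $I$, so the edges on $\mathcal C$ are bounded away from $1$. The selected column $j$ has $g:=\mu_j(D)-e_j\ge0$. Its step $\alpha$ therefore lies between two positive constant multiples of $\nu$. Lemma 5 and differentiation of the minimum defining $\Psi$ give the increments

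$$\Delta\Phi\le-\alpha(d_j+g-\nu/2),\qquad\Delta\Psi=\alpha\big(\mu_j(D^*)-\mu_j(\Pi D)\big)+O(\alpha^2).$$

For $j\in J$ we have $\Delta\Psi=0$ exactly, since the update leaves $\Pi D$ unchanged.

By compactness, choose $w_0\in(0,1)$ so that $W\le2w_0$ implies $|D-\Pi D|_1\le d/2$ on $\mathcal C$. If $\max_js_j\mu_j(D)=v$, complementary slackness gives $D=\Pi D$. By compactness again, there is $g_0>0$ such that $W\ge w_0/2$ implies $g\ge g_0$.

Now define

$$V=\max(\Phi,\ \Psi+w_0).$$

For small $\nu$, a step from $\mathcal C$ changes $W$ by less than $w_0/2$, and one of four cases holds.

- If $j\in J$ and $W\ge w_0/2$, then $\Phi$ decreases and $\Psi$ is unchanged.
- If $j\in J$ and $W<w_0/2$, then $V=\Psi+w_0$ before and after the step, so $V$ is unchanged.
- If $j\notin J$ and $W\le2w_0$, then $\mu_j(\Pi D)\ge e_j-d/2$. Both $\Phi$ and $\Psi$ fall by at least $\alpha d/4$.
- If $j\notin J$ and $W>2w_0$, then $V=\Phi$ before and after the step, and it falls by at least $\alpha d/4$.

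So $V$ never increases, and the trajectory stays in $\mathcal C$. Since $V\ge0$, columns outside $J$ are selected only before some finite time $T$.

Put $p=\Pi D_T$, which lies in $\mathcal C$. Then $(I,J,p,\lambda)$ is a reduced system, with an integer constant $K$ independent of $\nu$, and the trajectory enters it. Choose $\nu_0(s)>0$ so that, for $\nu\le\nu_0(s)$, this step is valid and $\nu\gamma\le K^{-C_0}$.

*Step 3: branching.* Fix $\nu$, and consider the set of $s$ with $\nu\le\nu_0(s)$. The state $D_T$ is determined by a finite word, because the updates do not depend on $s$. Modulo constant vectors, $H$ depends only on $I$ and $J$. We can therefore split this set into countably many pieces on which $I$, $J$, $K$ and the leaf are fixed. Split further, so that on each piece the vectors $\log p$ lie within $\eta$ of each other.

On one piece, use the coordinates of one of its members. All complete orbits of all members follow the same maps $f_j$, satisfy $\|\xi_t\|\lesssim\eta$, and have full words. By (4), all their endpoints after a given word $w$ lie within $O(\rho^{|w|})$ of a single distribution $D_w$.

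Suppose $w$ branches into $a$ and $a'$ at $s$. Then

$$|s_a\mu_a(D_w)-s_{a'}\mu_{a'}(D_w)|=O(\rho^{|w|}).$$

Selected edges are at least $\gamma^2$, so $\mu_a(D_w)\ge\gamma^2/2$ when $w$ is long. Thus $s$ lies in one of at most $N^2$ slabs, each of volume $O(\rho^{|w|})$.

Apply Lemma 8, with the empty language assigned to points outside the piece, and then Lemma 9. For almost every $s$ with $\nu\le\nu_0(s)$, the trajectory converges to a finite cycle and has eventually periodic choices.

Finally, take any sequence $\nu_n\to0$. For almost every $s$, this conclusion holds at $\nu_n$ for all large $n$. The events concerned are Borel, so dominated convergence proves the theorem. $\square$

### A.9 The exceptional set is nonempty: proof of Proposition 4

Let $\gamma=1/4$, $u\in[1/8,3/8]$ and $u'=1/2-u$. Take

$$M=\begin{pmatrix}\gamma+u&\gamma-u'\\ \gamma-u&\gamma+u'\end{pmatrix}.$$

The optimal strategies are $p=(1/2,1/2)$ and $\lambda=(2u',2u)$, and $K(M)\le4$. In the coordinate $x=\frac12\log(D(1)/D(2))$, AdaBoost starts at $0$ and applies

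$$f_1(x)=x-\nu u\operatorname{artanh}(\gamma+u\tanh x)\quad(x\ge0),$$

$$f_2(x)=x+\nu u'\operatorname{artanh}(\gamma-u'\tanh x)\quad(x<0).$$

Both branches have slope in $(0,1)$. With $A=f_1(0)$ and $B=f_2(0)$, this gives $f_1(B)<A+B<f_2(A)$. So the interval $[A,B)$ is invariant, and the map on it is a circle map with a strictly increasing lift.

The rotation number of this map is the limiting frequency of column 1. Since $x=O(\nu)$ and the displacements must balance, that frequency is $2u'+O(\nu)$. The rotation number of strictly increasing degree-one lifts is continuous under Hausdorff convergence of their filled-in graphs [18]. For small $\nu$ it is therefore a nonconstant continuous function of $u$. Choose $u$ for which it is irrational.

Suppose the trajectory converged to a cycle. At phases with a nonzero limit, the choice is eventually constant. Between two successive late times whose phases have limit $0$, the composition of branches used is strictly increasing and, by continuity, fixes $0$. It preserves the sign of $x$, so the same column is chosen at all such times. The choices would be eventually periodic, which contradicts the irrational frequency. $\square$
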